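# Minimizing the Average Bubble Radius with Link Insertions: An $O(n^{1/3})$-Approximation on Undirected Graphs and Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

*He who knows only his own side of the case, knows little of that.* — John Stuart Mill

## Abstract

The bubble radius of a page is the expected number of steps, capped at a horizon $t$, that a random surfer takes to reach a page of the opposite opinion. We ask how close an efficient algorithm can come to the smallest average bubble radius achievable with $k$ new links.

On unweighted undirected graphs with $n$ pages of the given opinion, we obtain ratio $O(n^{1/3})$ with at most $k$ links, for every $t\le\infty$. The same algorithm has ratio $O(\sqrt\Delta)$ when these pages have degree at most $\Delta$, and $O(\sqrt t)$ when each page may receive only $O(1)$ links. Under the Unique Games Conjecture, and with $t$ part of the input, none of the three exponents can be improved, even with any constant multiple of the budget. Without the conjecture, ratio $n^{1/400}$ with $k$ links is NP-hard.

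On weighted directed graphs, inserting nothing has ratio $t$. Under the conjecture, ratio $t^{1-\varepsilon}$ is NP-hard there for every sufficiently large constant $t$, again with any constant multiple of the budget.

## 1 Introduction

A reader who follows hyperlinks may browse for a long time without meeting an opposing view. Haddadan, Menghini, Riondato, and Upfal [10] measure this effect by the *Bubble Radius* (BR) of a page, and propose to repair it by inserting a few links between pages of different opinions.

Their guarantee concerns the *decrease* of the average BR. An editor also needs to know how much *remains*. If the best $k$ links bring the average from $t$ down to a constant, a solution that leaves it at $t/3$ still obtains two thirds of the optimal decrease.

Adriaens, Wang, and Gionis [1] therefore asked what can be said about minimizing the average directly. For undirected graphs, they showed that $O(k\log(n/\varepsilon))$ greedily chosen links come within a factor $1+\varepsilon$ of the best $k$ links. For $k$ links, the state of the art is NP-hardness together with instance-dependent guarantees [7]. These results leave room for anything from an approximation scheme to polynomial inapproximability.

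**Contributions.** We determine the approximation exponent of the problem, assuming the Unique Games Conjecture (UGC) for the matching lower bounds.

- We present ReGround, a deterministic polynomial-time algorithm for unweighted undirected graphs. It inserts at most $k$ links and has ratio $O(\min\{n^{1/3},\sqrt\Delta,\sqrt{\mu t}\})$, where $\mu$ is the number of links that a page may receive (Thm. 5.1).
- Under the UGC, ratios $n^{1/3-\varepsilon}$, $\Delta^{1/2-\varepsilon}$, and $t^{1/2-\varepsilon}$ are NP-hard on these graphs, even for $\mu=1$ and with $\beta k$ links for any constant $\beta$ (Thm. 4.1). The horizon in this result grows with $n$. In particular, the logarithmic factor in the budget of [1] cannot be replaced by a constant.
- Without the UGC, ratio $n^{1/400}$ with $k$ links is NP-hard (Thm. 4.1).
- In the weighted directed model of [10], under the UGC, ratio $t^{1-\varepsilon}$ with $\beta k$ links is NP-hard for every sufficiently large *constant* horizon $t$ (Thm. 4.2).

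Proofs that do not appear in the main body are in App. A.

## 2 Related work

The BR was introduced in [10], where the objective is the decrease of its average over the pages with high BR. As in [1], we average over all pages of one color. For $t=\infty$ on undirected graphs, our problem is exactly the Budgeted Minimum Average Hitting time problem of [1]. Gionis, Mazzetto, and Sarpe [7] prove it NP-hard and give the first guarantees that respect the budget. Their factors depend on the instance, for example on the ratio between the largest and smallest one-step escape probabilities. We know of no earlier worst-case ratio sublinear in $n$, and of no earlier super-constant hardness.

Other works act on a random walk by rewiring edges [5, 6], making vertices absorbing [16], or intercepting the walker [9]. Their approximation guarantees, where available, also concern a gain.

Our undirected lower bounds start from the hardness of length-bounded cuts, due to Baier et al. [3] and Lee [13]. Two obstacles arise: a link only weakens a route instead of deleting it, and every auxiliary vertex contributes to the average. Our directed lower bound adapts the cyclic dictatorship tests of Svensson [20] and Guruswami and Lee [8]. It also uses Lee's edges that bypass layers [13], which we make improbable rather than long.

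ReGround combines reverse greedy, analyzed for $k$-median by Chrobak, Kenyon, and Young [4], with greedy supermodular minimization [15]. Its recentering step is inspired by the "capture" arguments used in metric clustering [2, 19].

## 3 Preliminaries

The vertices of $G$ are partitioned into nonempty sets $R$ (red) and $B$ (blue). Let $n=|R|$, and let $\Delta$ be the largest degree of a red vertex. Let $T_v$ be the time at which a random walk from $v\in R$ first hits $B$. For $t\in\{2,3,\dots\}\cup\{\infty\}$, the BR of $v$ is $\mathsf B^t_G(v)=\mathbb E[\min\{t,T_v\}]$.

A *link* is a new edge from a red vertex to a blue one. We consider two models.

- **Undirected** [1]. The graph is connected, unweighted, and simple, before and after the insertions. The walk moves to a uniformly random neighbor. Each red vertex may receive at most $\mu\ge1$ links, and $\mu=|B|$ imposes no restriction.
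- **Directed** [10]. Edge weights are transition probabilities. A link at $v$ has a prescribed weight $p$, and the other weights out of $v$ are multiplied by $1-p$.

We use two standard facts about undirected walks [14]. Hitting times in a connected graph on $N$ vertices are at most $N^3$. If the edges at a vertex start paths of lengths $l_1,l_2,\dots$ whose interior vertices have degree two, then the walk first completes the $i$-th path with probability proportional to $1/l_i$.

### 3.1 Electrical networks

A *network* on a node set $N$ is a symmetric positive definite matrix $L$ with nonpositive off-diagonal entries and nonnegative row sums. It defines an inner product $\mathcal E(y,z)=y^\top Lz$ and an *energy*
$$\mathcal E(z)=\mathcal E(z,z)=\sum_{\{a,b\}}c_{ab}\,(z(a)-z(b))^2+\sum_a\kappa_a z(a)^2,\qquad c_{ab},\kappa_a\ge0. \tag{1}$$
Principal submatrices of $L$ have nonnegative inverses. Given a vector $w\ge0$, the cost of *grounding* $S\subseteq N$ is
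$$F(S)=\max\{2\langle w,z\rangle-\mathcal E(z)\ :\ z=0\text{ on }S\}.$$
This is the quadratic form of $w$ in the inverse of $L$ restricted to $N\setminus S$. The following properties are standard.

- **(P1)** The maximizer is nonnegative and satisfies $\langle w,z\rangle=\mathcal E(z)=F(S)$. Every $z$ vanishing on $S$ satisfies $\langle w,z\rangle^2\le F(S)\mathcal E(z)$.
- **(P2)** Nonnegative functions $y_i$ with disjoint supports satisfy $\mathcal E(\sum_i y_i)\le\sum_i\mathcal E(y_i)$.
- **(P3)** $F$ is nonincreasing and supermodular. Indeed, the Neumann series of the inverse writes $F(S)$ as a nonnegative weighted count of the walks that avoid $S$.
- **(P4)** For $s\in S$, let $h^S_s$ minimize $\mathcal E$ among the functions equal to $1$ at $s$ and $0$ on $S\setminus\{s\}$. Then $h^S_s\ge0$, $\sum_{s\in S}h^S_s\le1$, and $h^S_s$ is $\mathcal E$-orthogonal to all functions vanishing on $S$. Hence
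$$F(S\setminus\{s\})-F(S)=\langle w,h^S_s\rangle^2/\mathcal E(h^S_s).$$

### 3.2 Sources of hardness

The UGC is due to Khot [11]. A recent preprint announces a proof [18]. We keep it as an explicit hypothesis.

In an undirected graph with terminals $a,b$, an *$\ell$-cut* is a set of edges that meets every $a$–$b$ path with at most $\ell$ edges.

**Theorem 3.1.** *(i) [3] Finding a smallest $4$-cut is NP-hard.*

*(ii) [13, Thm. 1.4(3)] Assume the UGC. For every integer $c\ge1$ there is an $\ell$ such that, given a graph that has a $c\ell$-cut with $k$ edges, it is NP-hard to find an $\ell$-cut with at most $ck$ edges.*

A *unique game* is a bipartite multigraph on $V_1\cup V_2$ in which each edge carries a bijection between the label sets $[r]$ of its endpoints. A labeling satisfies an edge if the bijection matches the two labels.

**Theorem 3.2** ([12, Sect. 3]). *Assume the UGC. For every $\delta>0$ there are $r$ and $D_0$ such that, for unique games in which all vertices of $V_1$ have degree $D_0$, it is NP-hard to distinguish the following cases.*

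- *Yes: some labeling satisfies all edges at a $1-\delta$ fraction of the vertices of $V_1$.*
- *No: no labeling satisfies more than a $\delta$ fraction of the edges.*

For $f:\mathbb Z_m^r\to[0,1]$, let $\mathrm{Inf}^{\le D}_j(f)$ be the degree-$D$ influence of coordinate $j$ under the uniform measure. It is convex in $f$, nondecreasing in $D$, and at most $1$. Its sum over $j$ is at most $D$.

Let $X\in\mathbb Z_m^r$ and $\xi\in\{1,2\}^r$ be uniform and independent. In each coordinate, $X$ and $X+\xi$ have maximal correlation $\cos(\pi/m)<1$. Mossel's Gaussian bound thus gives the following.

**Theorem 3.3** ([17]; see [13, Thm. 2.1]). *For all $m\ge3$ and $c>0$ there are $c',\tau>0$ and $D$, independent of $r$, with the following property. If $f,g:\mathbb Z_m^r\to[0,1]$ satisfy $\mathbb Ef\ge1/2$, $\mathbb Eg\ge c$, and $\max_j\mathrm{Inf}_j^{\le D}(f)\le\tau$, then $\mathbb E[f(X)g(X+\xi)]\ge c'$.*

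## 4 The Average Bubble Radius and Its Hardness

**Problem 1.** Given $G$, $t$, and $k\ge1$, find a set $\Sigma$ of at most $k$ links that minimizes
$$\mathrm{cost}(\Sigma)=\sum_{v\in R}\mathsf B^t_{G+\Sigma}(v).$$

An *$(\alpha,\beta)$-approximation* is a set of at most $\beta k$ links whose cost is at most $\alpha$ times the optimum for $k$ links. Without loss of generality, $\beta$ is an integer.

**Theorem 4.1.** *Consider the undirected model with one blue vertex, so that $\mu=1$.*

*(i) Finding an $(n^{1/400},1)$-approximation is NP-hard.*

*(ii) Assume the UGC, and fix $\varepsilon>0$ and $\beta\ge1$. Finding an $(\alpha,\beta)$-approximation is NP-hard for $\alpha=n^{1/3-\varepsilon}$, for $\alpha=\Delta^{1/2-\varepsilon}$, and for $\alpha=t^{1/2-\varepsilon}$.*

*The hard instances have $t=\Theta(n^{2/3})$. The bounds in terms of $n$ and $\Delta$ also hold for $t=\infty$.*

In the directed model the loss is larger, and it occurs already for short sessions.

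**Theorem 4.2.** *Assume the UGC, and fix $\varepsilon>0$, $\beta\ge1$, and a rational link weight $p\in(0,1]$. For every sufficiently large constant $t$, finding a $(t^{1-\varepsilon},\beta)$-approximation in the directed model is NP-hard.*

Theorem 4.2 is proved in App. A by a direct reduction from unique games. We now prove Thm. 4.1. We first build a gadget that a walk is unlikely to cross when the links encode a length-bounded cut. We then make crossing it expensive.

**The gadget.** Let $H$ be a connected graph with terminals $a,b$, and let $h=|V(H)|+|E(H)|$. Fix positive integers $\beta,J,\ell,\ell',\sigma$ and $q\ge2$, and set
$$\rho=q\sigma,\qquad x=2^{J+2}\beta Jh^2 .$$
The gadget has one blue vertex and the following red parts.

- Two *ports* $a$ and $b$. Both are adjacent to the blue vertex, so they cannot receive links.
- For each edge $e=uv$ of $H$, a *wire*: a path of length $(J+1)\rho$ with ends $e_u$ and $e_v$. If $u$ is a terminal, then $e_u$ is the port $u$. The $J$ interior vertices at multiples of $\rho$ along the wire are its *checkpoints*.
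- For each non-terminal $v$ and each pair $e\ne e'$ of edges at $v$, a *turn*. This is a vertex joined to $e_v$ and to $e'_v$ by paths of length $\rho$, and to the blue vertex by a path of length $\sigma$.

Every red vertex other than a port has one *owner* in $E(H)$. An edge owns the non-port vertices of its wire, and the interiors of the paths from its ends to turns. A turn and its path to the blue vertex are assigned to one of its two edges. The number $g$ of red vertices satisfies $g+1\le x\rho$.

For a set $\Sigma$ of links in the gadget, let $\pi(\Sigma)$ be the probability that a walk from $a$ reaches $b$ before the blue vertex. Define
$$\pi_1=\frac h\rho\left[\Big(\frac2\rho\Big)^{J}+\Big(\frac2q\Big)^{\ell'}\right],\qquad \pi_0=\frac1{\rho\,x^{\ell}q^{\ell-1}} .$$

**Lemma 4.3.** *If $\Sigma$ consists of links at all checkpoints of the edges of an $\ell'$-cut, then $\pi(\Sigma)\le\pi_1$. For any $\Sigma$, if the owners of the linked vertices do not form an $\ell$-cut, then $\pi(\Sigma)\ge\pi_0$.*

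**The instance.** Let $y\ge(x\rho)^4$ be an integer. Take $y^2$ copies of the gadget that share the blue vertex. Attach $y$ red leaves to every copy of $a$, and join all copies of $b$ into a clique. The resulting graph has
$$y^3\le n\le2y^3,\qquad \Delta\le2y^2 .$$
Let $t$ be $y^2$ or $\infty$. For $1\le k\le|E(H)|$, let the budget be $Jky^2$.

Most walks start at a leaf. They last about $y$ steps unless they cross a gadget, in which case they last about $y^2$ steps.

**Lemma 4.4.** *Suppose that $H$ has an $\ell'$-cut with $k$ edges, and that*
$$\alpha\le\frac{\pi_0}{x\,(18x\rho/y+4\pi_1)}. \tag{2}$$
*From any $(\alpha,\beta)$-approximation for this instance, one can find in polynomial time an $\ell$-cut of $H$ with at most $\beta Jk$ edges.*

*Proof of Thm. 4.1.* (i) Take $\beta=J=1$, $\ell=\ell'=4$, $q=x^8$, $\sigma=q^3$, and $y=(x\rho)^4=x^{132}$. Both $\pi_1=18h/(\rho q^4)$ and $x\rho/y$ are at most $x/(\rho q^4)$. The right side of (2) is therefore at least $q/(22x^6)\ge x$. Since $n\le x^{400}$, the ratio $\alpha=n^{1/400}$ satisfies (2). Trying every $k$ and applying Lemma 4.4 gives a smallest $4$-cut, which is NP-hard to find.

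(ii) Take $J\ge\max\{16,11/\varepsilon\}$. Let $\ell$ be given by Thm. 3.1(ii) for $c=\beta J$, and let $\ell'=J\ell$. A $c\ell$-cut is also an $\ell'$-cut. Write $z=x^\ell$, and take $q=x^2$, $\sigma=z$, and $y=z^J$. Then
$$x\rho\le z^4,\qquad \pi_0=z^{-4},\qquad \pi_1\le1/y .$$
So $y\ge(x\rho)^4$, and the right side of (2) is at least $y/(22xz^8)\ge y^{1-10/J}$.

Each of $n^{1/3-\varepsilon}$, $\Delta^{1/2-\varepsilon}$, and $(y^2)^{1/2-\varepsilon}$ is at most $2y^{1-2\varepsilon}\le y^{1-10/J}$. Here we assume $\varepsilon<1/3$, as we may. The instance has size polynomial in $h$, so Lemma 4.4 solves the problem of Thm. 3.1(ii). ∎

## 5 Minimizing the BR with $k$ Insertions

We now match Thm. 4.1. This whole section concerns the undirected model.

**Theorem 5.1.** *In the undirected model, for every $t\le\infty$, a deterministic polynomial-time algorithm finds at most $k$ links whose cost is within a factor*
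$$O\big(\min\{n^{1/3},\ \sqrt\Delta,\ \sqrt{\mu t}\}\big)$$
*of the optimum.*

The proof has two parts. We first replace the cost by a symmetric quadratic form, which accounts for the whole polynomial loss. We then minimize this form within a constant factor.

### 5.1 A symmetric surrogate

Let $A$ be the adjacency matrix of the red subgraph, and let $d=A\mathbf 1$ count red neighbors. Let $x_\Sigma(v)$ be the number of links of $\Sigma$ at $v$. Let $\lambda=1-1/t$, with $\lambda=1$ for $t=\infty$. The matrix
$$L_\Sigma=\lambda^{-1}\mathrm{diag}(\deg_G+x_\Sigma)-A$$
is a network on $R$. Define
$$u_\Sigma=L_\Sigma^{-1}d,\qquad \Psi(\Sigma)=\mathbf 1^\top L_\Sigma^{-1}d,\qquad Q(\Sigma)=\sqrt d^{\,\top}L_\Sigma^{-1}\sqrt d,$$
where the square root is entrywise.

**Lemma 5.2.** *We have $0\le u_\Sigma\le t-1$ and $(1-1/e)\,\mathrm{cost}(\Sigma)\le n+\Psi(\Sigma)\le\mathrm{cost}(\Sigma)$.*

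The form $\Psi$ weighs the start of a walk uniformly and its later positions by degree. The form $Q$ treats them alike. The two differ when many low-degree vertices feed a small dense region, as in Sect. 4. The next lemma shows that a simple graph admits no larger gap than that construction suggests.

**Lemma 5.3.** *For every $\Sigma$,*
$$Q(\Sigma)\le\Psi(\Sigma)\le\min\big\{\sqrt\Delta\,Q(\Sigma),\ 576\,n^{1/3}(n+Q(\Sigma))\big\}.$$

The bound in terms of the horizon compares two different solutions.

**Lemma 5.4.** *Let $t<\infty$, and let $O$ be a set of links with at most $\mu$ at each red vertex. For every $\Sigma$,*
$$\Psi(\Sigma)\le3\sqrt{\mu t}\,\big(\Psi(O)+Q(\Sigma)\big).$$

### 5.2 Minimizing the surrogate

The blue endpoint of a link does not affect the cost. So at each red vertex $v$ we keep $\mu$ possible links, or all of them if there are fewer. We represent each by a new node joined to $v$ with conductance $1/\lambda$, and call these nodes *candidates*.

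Grounding a candidate has the effect of inserting its link. An ungrounded candidate has no effect. Take $w=\lceil\sqrt d\,\rceil$ on $R$ and $w=0$ on the set $\mathcal K$ of candidates. Then
$$Q(S)\le F(S)\le4Q(S)\qquad\text{for all }S\subseteq\mathcal K. \tag{3}$$

The difficulty is to get down to $k$ candidates from a good larger set. We control this process with the following measure of how poorly a set $O$ mirrors a set $S$:
$$m(S,O)=\sum_{s\in S\setminus O}r_s,\qquad r_s=\frac{\mathcal E(h_s^S)}{\mathcal E(h_s^{S\cup O})}\in(0,1].$$
The ratio $r_s$ is small when $s$ is much better connected to $O$ than to the rest of $S$. If $m$ is large, some element of $S$ is cheap to remove.

**Lemma 5.5.** *Let $S,O\subseteq\mathcal K$ with $|S|>|O|$. Then $m(S,O)\ge|S|-|O|$, and some $s\in S$ satisfies*
$$F(S\setminus\{s\})-F(S)\le\frac{2\,(F(S)+F(O))}{m(S,O)} .$$

If $m$ is small, we can repair $S$ instead. For $s\in S$, let
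$$U_s=\{v:h^S_s(v)>1/2\}.$$
These sets are disjoint, and $U_s\cap S=\{s\}$. For $a\in U_s$, let $\gamma_a$ be column $a$ of the inverse of $L$ restricted to $U_s$, extended by zero. Let $\theta(a,b)\in[0,\pi/2]$ be the angle between $\gamma_a$ and $\gamma_b$ in the inner product $\mathcal E$.

A candidate $a\in U_s$ is *near* $s$ if $\theta(a,s)\le\pi/6$. Let $s^*$ be a candidate near $s$ that minimizes the local cost
$$\varphi_s(a)=F\big((N\setminus U_s)\cup\{a\}\big).$$
The *recentering* of $S$ is $S^*=\{s^*:s\in S\}$. It is computed without knowledge of $O$.

**Lemma 5.6.** *Let $S,O\subseteq\mathcal K$ with $|S|\ge|O|$. There is a set $O_0\subseteq O$ with $|O_0|\le32\,m(S,O)$ and $F(S^*\cup O_0)\le45F(O)$. In particular, taking $O=S$ gives $F(S^*)\le45F(S)$.*

ReGround alternates between removal and repair. It receives a guess $\Phi\ge F(\mathcal K)$ of the optimum.

> **Algorithm 1: ReGround**
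>
> **Input:** the network, $\mathcal K$, $k$, and $\Phi$. **Output:** at most $k$ candidates.
>
> 1. Set $S\leftarrow\mathcal K$.
> 2. If $|S|\le k$, return $S$. Otherwise set $j_0\leftarrow|S|-k$ and $S_{j_0}\leftarrow S$.
> 3. For $j=j_0,\dots,1$, obtain $S_{j-1}$ from $S_j$ by the removal that increases $F$ least.
> 4. For $j=1,\dots,j_0$, set $Z_j\leftarrow S_j^*$. While $F(Z_j)>46\Phi$, add to $Z_j$ the candidate that decreases $F$ most.
> 5. If some $Z_j$ is smaller than $S$, set $S\leftarrow Z_j$ and go to line 2. Otherwise return $S_0$.

**Lemma 5.7.** *ReGround runs in polynomial time. If some set of $k$ candidates has $F\le\Phi$, then the output has $F\le10^9\,\Phi$.*

*Proof of Thm. 5.1.* If $|\mathcal K|\le k$ or $d=0$, the problem is trivial. Otherwise $F(\mathcal K)>0$. Run ReGround for every $\Phi=2^iF(\mathcal K)\le2F(\emptyset)$ with $i\ge0$. There are polynomially many such values. Let $\Sigma$ be the output with the smallest $F$.

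Let $O$ be an optimal solution to Problem 1 with exactly $k$ links. One guess lies in $[F(O),2F(O)]$. By Lemma 5.7, (3), and Lemma 5.3,
$$Q(\Sigma)\le8\cdot10^9\,Q(O)\le8\cdot10^9\,\Psi(O).$$
Lemmas 5.3 and 5.4 now bound $n+\Psi(\Sigma)$ by the claimed factor times $n+\Psi(O)$. Lemma 5.2 transfers this bound to the cost. ∎

## 6 Conclusion

Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, the average BR on unweighted undirected graphs has approximation exponent exactly $1/3$, with $k$ links or any constant multiple of $k$. Under the same assumptions, on weighted directed graphs no efficient algorithm improves the exponent of the trivial ratio $t$.

These are worst-case statements. The constant in Thm. 5.1 is very large, and we have not evaluated ReGround empirically.

Three questions remain open. Is a logarithmic increase of the budget necessary for a constant ratio, or does a smaller unbounded one suffice? Does the undirected lower bound hold for constant $t$? Is ratio $O(\sqrt t)$ achievable when a page may receive many links?

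## A Missing proofs

Symbols introduced inside a proof are local to it.

### Proof of Lemma 4.3

Call ports, wire ends, checkpoints, turns, and the blue vertex *junctions*. We observe the walk each time it moves to a different junction.

*First claim.* The probability that the next junction is red is at most $h/\rho$ at $a$, at most $2/\rho$ at a linked checkpoint, and at most $2/q$ at a turn.

A red trajectory from $a$ to $b$ contains a simple path between them. The wires crossed by this path form an $a$–$b$ walk in $H$, and consecutive wires are separated by at least one turn. If one of these wires belongs to the cut, the trajectory survives $J$ visits to linked checkpoints. Otherwise there are more than $\ell'$ wires, and it survives $\ell'$ visits to turns. The strong Markov property and a union bound give $\pi(\Sigma)\le\pi_1$.

*Second claim.* Take an $a$–$b$ path in $H$ with $j\le\ell$ edges, none of which owns a linked vertex. Consider the corresponding route through wires and turns. The walk steps from $a$ into the first wire and reaches its first checkpoint without returning with probability at least $1/(h\rho)$.

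No later junction of the route has a link. At the intermediate junctions, neither does the interior of any incident path. So the walk follows the route with probability $1/2$ at a checkpoint, at least $1/h$ at a wire end, and $1/(2+q)\ge1/(2q)$ at a turn. Hence
$$\pi(\Sigma)\ge\frac1{h\rho}\,2^{-Jj}\,h^{-2(j-1)}\,(2q)^{-(j-1)}\ge\pi_0. \qquad∎$$

### Proof of Lemma 4.4

*The optimum is small.* In every copy, link the checkpoints of the $\ell'$-cut. This uses $Jky^2$ links. We bound the untruncated hitting times.

From inside a gadget, the walk reaches a port or the blue vertex in expected time at most $(g+1)^3\le y/h$. A step from a copy of $a$ enters its gadget with probability at most $h/y$. For a copy of $b$, this probability is at most $h/y^2$. So the expected time until the next visit to a port or the blue vertex is at most $3$ from a copy of $a$, and at most $2$ from a copy of $b$.

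Each port is adjacent to the blue vertex. Copies of $a$ have degree at most $2y$, and copies of $b$ have degree at most $2y^2$. The expected total numbers of visits to them are therefore at most $2y$ and $2y^2$. For a walk from a leaf, Lemma 4.3 improves the second bound to $2\pi_1y^2$.

Thus each of the $y^3$ leaves has BR at most $7y+4\pi_1y^2$. Each of the other $gy^2$ red vertices has BR at most $11y^2$. The optimum is at most
$$18x\rho\,y^4+4\pi_1y^5 .$$
By (2), an $(\alpha,\beta)$-approximation $\Sigma$ has cost at most $\pi_0y^5/x$.

*Decoding.* Call a copy *light* if it contains at most $\beta Jk$ links of $\Sigma$, counting those at its leaves. Since $|\Sigma|\le\beta Jky^2$, at least $y^2/(\beta Jk+1)\ge y^2/(\beta Jh)$ copies are light. A light copy has more than $y/2$ leaves without a link.

Suppose that in no light copy do the owners of the linked gadget vertices form an $\ell$-cut. Consider a walk from an unlinked leaf of a light copy. At $a$, the walk may make excursions to unlinked leaves, which return to $a$. It eventually takes one of the other edges at $a$, of which there are at most $h+\beta Jk\le2\beta Jh$. The calculation in the second claim of Lemma 4.3 then applies with the initial factor $1/h$ replaced by $1/(2\beta Jh)$. By the choice of $x$, its result is still at least $\pi_0$. So the walk reaches the clique with probability at least $\pi_0$.

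In the clique, each step leaves it with probability at most $h/y^2$. With probability at least $1/2$, the walk therefore stays for $\lfloor y^2/(2h)\rfloor$ further steps. As $t\ge y^2$, the leaf has BR at least $\pi_0y^2/(4h)$. Summing over these leaves gives
$$\mathrm{cost}(\Sigma)>\frac{y^2}{\beta Jh}\cdot\frac y2\cdot\frac{\pi_0y^2}{4h}\ge\frac{\pi_0y^5}{x},$$
a contradiction. So some light copy yields an $\ell$-cut with at most $\beta Jk$ edges, and we find it by checking all copies. ∎

### Proof of Theorem 4.2

*Parameters.* Fix an integer $J>2/\varepsilon$, and set
$$M=12\beta(J+1),\qquad m=JM,\qquad \Lambda=(J+1)m .$$
Let $X_1$ be uniform in $\mathbb Z_m^r$, and let $X_{i+1}=X_i+\xi_i$ with independent uniform $\xi_i\in\{1,2\}^r$. There are $c,\tau>0$ and $D$, depending only on $m$ and $\Lambda$, such that
$$\mathbb E\prod_{i=1}^sf_i(X_i)\ge c \tag{4}$$
whenever $s\le\Lambda$ and every $f_i:\mathbb Z_m^r\to[0,1]$ has mean at least $1/2$ and degree-$D$ influences at most $\tau$.

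To see this, put $g_s=f_s$ and $g_i(x)=f_i(x)\,\mathbb E g_{i+1}(x+\xi)$. Theorem 3.3 turns a lower bound on $\mathbb Eg_{i+1}$ into one on $\mathbb Eg_i$. Apply it at most $\Lambda$ times, and keep the smallest $\tau$ and the largest $D$.

Take a unique game from Thm. 3.2 with $\delta<\min\{1/m,\ \tau^2/(16\Lambda D)\}$. None of the constants so far, including $D_0$, depends on $t$. Set
$$\theta=1/\lceil t^{1/m}\rceil,\qquad y=\lceil t^{1/J}\rceil,\qquad N=|V_1|m^r .$$

*Construction.* A *state* is a triple $(i,v,x)\in[\Lambda]\times V_1\times\mathbb Z_m^r$, and $i$ is its *layer*. We define a Markov chain on states. It goes through the layers in increasing order, skipping each independently with probability $\theta$. In the first visited layer, $(v,x)$ is uniform. The pair for the next visited layer is obtained as follows.

1. Choose a uniformly random edge $vu$ at $v$, and then a uniformly random edge $uv'$ at $u$.
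2. Add a uniformly random $\xi\in\{1,2\}^r$ to $x$.
3. Permute the coordinates according to the bijections of the two edges.

After the last layer, the chain enters a uniformly random one of $\Lambda N$ *traps*. Each trap is a directed 2-cycle.

In the graph, each state has a private *twin*. From a state, the walk moves to the twin with probability $1-1/y$, and otherwise makes a step of the chain. From the twin it returns to the state. We add $t\Lambda N$ *sources*, each of which starts the chain in one step. All these vertices are red. There is one blue vertex, with an edge to a source and no incoming edge.

The budget is $k=3(J+1)N$. The construction takes polynomial time.

*Yes case.* Let $\phi$ be the labeling, and let $V'\subseteq V_1$ contain the vertices all of whose edges it satisfies. Link $(i,v,x)$ if $v\notin V'$ or $x_{\phi(v)}\in\{0,1\}$. This uses at most $(\delta+2/m)\Lambda N\le k$ links.

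While the chain stays in $V'$, the value $x_{\phi(v)}$ increases by $1$ or $2$ modulo $m$ at each step. So any $m$ consecutive states include a linked one. To reach a trap, the walk must therefore skip more than $m$ layers or pass through $J$ linked states.

It passes through a linked state with probability at most $1/(py)$. Hence it reaches a trap with probability at most
$$2^\Lambda\theta^m+(py)^{-J}\le(2^\Lambda+p^{-J})/t .$$
It spends at most $2y$ expected steps in each layer, so a source has BR at most $1+2y\Lambda+2^\Lambda+p^{-J}$. The other $4\Lambda N$ red vertices have BR at most $t$. The cost is at most $C\,t^{1/J}\cdot t\Lambda N$, with $C$ independent of $t$.

*No case.* Fix at most $\beta k\le\Lambda N/2$ links. At least half of the sources and half of the traps have none. Let $f_{i,v}(x)$ indicate that neither $(i,v,x)$ nor its twin has a link. For $u\in V_2$, let $f_{i,u}$ be the average of $f_{i,v}$ over the edges $uv$, written in the coordinates of $u$. Draw $u$ as the endpoint of a uniformly random edge.

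Call layer $i$ *blocked* for $u$ if $f_{i,u}$ has mean below $1/2$. The expected number of blocked layers is at most $2\beta k/N=M/2$. So with probability at least $1/2$ there are at most $M$.

Next, fix $i$. We claim that $f_{i,u}$ has a degree-$D$ influence above $\tau$ with probability at most $1/(4\Lambda)$. Otherwise, label each such $u$ by such a coordinate. By convexity, for at least a $\tau/2$ fraction of the edges $uv$, the matching coordinate has influence at least $\tau/2$ on $f_{i,v}$. Each $v$ has at most $2D/\tau$ coordinates of that influence. Labeling $v$ by a random one satisfies, in expectation, at least a fraction $\tau^2/(16\Lambda D)>\delta$ of the edges. This contradiction proves the claim.

So with probability at least $1/4$, the vertex $u$ has at most $M$ blocked layers, and all its functions have influences at most $\tau$. Regard the first state of the chain as reached through a uniformly random edge $uv$, and condition on such a $u$.

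With probability at least $\theta^M2^{-\Lambda}$, the chain skips exactly the blocked layers. Independently, with probability at least $D_0^{-\Lambda}$, it always leaves $v$ through the edge by which it arrived. Given both events, the successive edges at $u$ are independent and uniform. The vectors, written in the coordinates of $u$, are distributed as $X_1,X_2,\dots$ and are independent of these edges. By (4), the chain then avoids all links with probability at least $c$.

It finally enters a link-free trap with probability at least $1/2$. Since $\theta^M\ge2^{-M}t^{-1/J}$, the cost is at least $c''\,t^{1-1/J}\cdot t\Lambda N$, with $c''>0$ independent of $t$.

The costs in the two cases differ by a factor $(c''/C)\,t^{1-2/J}$, which exceeds $t^{1-\varepsilon}$ for large $t$. The cost of a solution can be computed in polynomial time, so a $(t^{1-\varepsilon},\beta)$-approximation distinguishes the cases. ∎

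### Proof of Lemma 5.2

Let $D=\mathrm{diag}(\deg_G+x_\Sigma)$, and let $f(v)=\mathbb E\sum_{0\le i<T_v}\lambda^i$ in $G+\Sigma$. Conditioning on the first step gives $(D-\lambda A)f=D\mathbf 1$. Also $(D-\lambda A)\mathbf 1=D\mathbf 1-\lambda d$. Subtracting gives $f=\mathbf 1+u_\Sigma$.

The lemma follows because, for every integer $T\ge1$,
$$(1-1/e)\min\{t,T\}\le\sum_{0\le i<T}\lambda^i\le\min\{t,T\}. \qquad∎$$

### Proof of Lemma 5.3

We omit $\Sigma$ from the notation. The matrix $L^{-1}$ is symmetric and nonnegative, and $\sqrt{d(a)d(b)}\le(d(a)+d(b))/2$. Hence $Q\le\Psi$.

A vertex with $d(a)=0$ is isolated in the red subgraph and has $u(a)=0$. For all other $a$ we have $d(b)\le\sqrt\Delta\sqrt{d(a)d(b)}$. Hence $\Psi\le\sqrt\Delta\,Q$.

For the last bound, assume $u\neq0$. For $\tau>0$, define
$$U_\tau=\{v:u(v)\ge\tau\},\qquad W_\tau=\sum_{v\in U_\tau}\sqrt{d(v)},\qquad V_\tau=\sum_{v\in U_\tau}d(v).$$
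Then $|U_\tau|\le W_\tau\le n^{3/2}$.

*The number $e_\tau$ of edges inside $U_\tau$ is at most $\frac32W_\tau^{4/3}$.* At most $W_\tau^{2/3}$ vertices of $U_\tau$ have $d>W_\tau^{2/3}$. Since the graph is simple, they span at most $W_\tau^{4/3}/2$ edges. Over the other vertices of $U_\tau$, the sum of $d$ is at most $W_\tau^{1/3}\cdot W_\tau$.

*For $\tau>2$, we have $V_\tau\le6W_{\tau-2}^{4/3}$.* Sum the equation $Lu=d$ over $U_\tau$. This shows that the drops of $u$ along the red edges leaving $U_\tau$ total at most $V_\tau$. So at most $V_\tau/2$ of these edges end outside $U_{\tau-2}$. Therefore $V_\tau\le2e_{\tau-2}+V_\tau/2$, which gives the claim.

Let $\tau$ maximize $\tau^{3/2}W_\tau$, and call the maximum $Y$. If $\tau\le8$, then $Y^{2/3}\le8n$.

If $\tau>8$, then $\tau/2-2\ge\tau/4$, and maximality gives $W_{\tau/4}\le8W_\tau$. So $V_{\tau/2}\le96W_\tau^{4/3}$. Let
$$z=\min\{(u-\tau/2)_+,\ \tau/2\}.$$
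This is a nondecreasing $1$-Lipschitz function of $u$ that vanishes at $0$. Comparing the terms of (1) gives
$$\mathcal E(z)\le\mathcal E(z,u)=\langle d,z\rangle\le\tfrac\tau2V_{\tau/2}\le48\,\tau W_\tau^{4/3}.$$
Moreover $\langle\sqrt d,z\rangle\ge\tau W_\tau/2$. By (P1), $Q\ge\tau W_\tau^{2/3}/192=Y^{2/3}/192$.

In both cases $Y^{2/3}\le192(n+Q)$. Finally,
$$\Psi=\int_0^\infty|U_s|\,ds\le\int_0^\infty\min\{n,\ Ys^{-3/2}\}\,ds=3n^{1/3}Y^{2/3}. \qquad∎$$

### Proof of Lemma 5.4

Write $L=L_\Sigma$. Let $\chi$ be the indicator of $\{d\ge1\}$, and let $f=L^{-1}\chi$. Then $\Psi(\Sigma)=\langle f,d\rangle$. Since $\chi\le\sqrt d$, we also have $\langle\chi,f\rangle\le Q(\Sigma)$.

Let $\kappa=x_O/\lambda\le2\mu$ and $u'=(L+\mathrm{diag}\,\kappa)^{-1}d$. This matrix is $L_O$ plus a nonnegative diagonal, so $0\le u'\le u_O\le t-1$. For $\tau>0$, put $y=(f-\tau)_+$. Then
$$\Psi(\Sigma)=\langle\chi,u'\rangle+\sum_v\kappa(v)f(v)u'(v)\le(1+2\mu\tau)\Psi(O)+\sum_v\kappa(v)y(v)u'(v).$$

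Since $L\mathbf 1\ge(1/\lambda-1)d=d/(t-1)$, the last sum equals
$$\langle y,\ d-Lu'\rangle\le\langle Ly,\ (t-1)\mathbf 1-u'\rangle .$$
If $y(v)=0$, then $(Ly)(v)\le0$. If $y(v)>0$, then $y\ge f-\tau\mathbf 1$ with equality at $v$, so
$$(Ly)(v)\le(Lf)(v)-\tau(L\mathbf 1)(v)\le\chi(v).$$
The sum is therefore at most $t\sum_{v:f(v)>\tau}\chi(v)\le t\,Q(\Sigma)/\tau$. Take $\tau=\sqrt{t/\mu}$. ∎

### Proof of Lemma 5.5

Let $s,s'$ range over $S\setminus O$, and $o,o'$ over $O\setminus S$. Write $h_s=h^S_s$ and $g_a=h_a^{S\cup O}$. Define
$$D_s=\mathcal E(g_s),\qquad \Gamma_{oo'}=\mathcal E(g_o,g_{o'}),\qquad M_{os}=-\mathcal E(g_o,g_s),\qquad H_{os}=h_s(o).$$

We have $\mathcal E(g_a,g_b)=(Lg_b)(a)$. By (P4), the Gram matrix of the $g_a$ thus has nonpositive off-diagonal entries and nonnegative row sums. Consequently $M\ge0$, and
$$\sum_oM_{os}\le D_s,\qquad \sum_{o,s}M_{os}y_o^2\le y^\top\Gamma y\quad\text{for all }y. \tag{5}$$
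The second inequality holds because $\Gamma-\mathrm{diag}(M\mathbf 1)$ is symmetric and diagonally dominant with a nonnegative diagonal.

The functions $h_s$ and $g_s+\sum_oH_{os}g_o$ agree on $S\cup O$ and are harmonic elsewhere, so they are equal. Since $h_s$ is orthogonal to every $g_o$,
$$H=\Gamma^{-1}M,\qquad \mathcal E(h_s)=D_s-\sum_oM_{os}H_{os}.$$

*First claim.* The matrix $T_{ss'}=D_s^{-1}\sum_oM_{os}H_{os'}$ has diagonal entries $1-r_s$. It is nonnegative, and its row sums are at most $1$ by (5) and (P4). So its eigenvalues have modulus at most $1$. Its rank is at most $|O\setminus S|$, and hence so is its trace. This gives
$$m(S,O)\ge|S\setminus O|-|O\setminus S|=|S|-|O|.$$

*Second claim.* Let $p_o=\langle w,g_o\rangle$, $q_s=\langle w,g_s\rangle$, and $y=\Gamma^{-1}p$. Then $\langle w,h_s\rangle=q_s+(M^\top y)_s$. By Cauchy–Schwarz and (5),
$$\sum_s\frac{(M^\top y)_s^2}{D_s}\le\sum_{o,s}M_{os}y_o^2\le y^\top\Gamma y\le F(S).$$
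The last step uses the test function $\sum_oy_og_o$, which vanishes on $S$.

Similarly, $\sum_s(q_s/D_s)g_s$ vanishes on $O$. Its energy is at most $\sum_sq_s^2/D_s$, because the cross terms are nonpositive. So $\sum_sq_s^2/D_s\le F(O)$. By (P4),
$$\sum_sr_s\big(F(S\setminus\{s\})-F(S)\big)=\sum_s\frac{\langle w,h_s\rangle^2}{D_s}\le2F(O)+2F(S).$$
Divide by $\sum_sr_s=m(S,O)$. ∎

### Proof of Lemma 5.6

For $y$ supported in $U_s$ and $a\in U_s$, we have $\mathcal E(\gamma_a,y)=y(a)$. Among these functions, those that vanish at $b$ form the orthogonal complement of $\gamma_b$. Hence
$$y(a)^2\le\mathcal E(\gamma_a)\sin^2\theta(a,b)\cdot\mathcal E(y)\qquad\text{for }y\text{ supported in }U_s\setminus\{b\}, \tag{6}$$
and this constant is the best possible. Without the condition at $b$, the best constant is $\mathcal E(\gamma_a)=\gamma_a(a)$.

*Step 1: matching most of $S$ to $O$.* Call $s\in S$ *good* if $s\in O$ or $r_s\le1/16$. With $m=m(S,O)$, at least $|O|-16m$ elements are good. We claim that for good $s$ the set $O\cap U_s$ is nonempty, and that if it has only one element, that element is near $s$.

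This is clear if $s\in O$. Otherwise, the function $(2h^S_s-1)_+$ is supported in $U_s$, equals $1$ at $s$, and has energy at most $4\mathcal E(h^S_s)$. So
$$\mathcal E(\gamma_s)\ge\frac1{4\mathcal E(h^S_s)} .$$
Any $y$ supported in $U_s\setminus O$ vanishes on $(S\cup O)\setminus\{s\}$, so $y(s)^2\le\mathcal E(y)/\mathcal E(h_s^{S\cup O})$. If $O\cap U_s$ were empty, these two bounds would give $r_s\ge1/4$. If $O\cap U_s=\{o\}$, they give $\sin^2\theta(s,o)\le4r_s\le1/4$. This proves the claim.

Let $I$ be the set of good $s$ for which $O\cap U_s$ has a single element $o_s$. Let $O_0=O\setminus\{o_s:s\in I\}$. Since the sets $U_s$ are disjoint,
$$|O|\ge|I|+2\,(|O|-16m-|I|).$$
Therefore $|O_0|=|O|-|I|\le32m$.

*Step 2: replacing $o_s$ by $s^*$.* All sums below are over $s\in I$. The maximizers defining the values $\varphi_s(o_s)$ are nonnegative, have disjoint supports, and vanish on $O$. By (P2) and the choice of $s^*$,
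$$\sum_s\varphi_s(s^*)\le\sum_s\varphi_s(o_s)\le F(O). \tag{7}$$

Let $z\ge0$ be the maximizer defining $F(S^*\cup O_0)$, and put
$$y_s=\min\Big\{z,\ \frac{z(o_s)}{\gamma_{o_s}(o_s)}\,\gamma_{o_s}\Big\}.$$
Then $0\le y_s\le z$ and $y_s(o_s)=z(o_s)$, and $y_s$ is supported in $U_s\setminus\{s^*\}$.

Let $\mathcal E_s(z)$ be the sum of the terms of (1) that involve a node of $U_s$. Each term of the energy of a minimum of two functions is at most the sum of their corresponding terms. The triangle inequality for angles gives $\theta(o_s,s^*)\le\pi/3$. So by (6),
$$\mathcal E(y_s)\le\mathcal E_s(z)+\frac{y_s(o_s)^2}{\mathcal E(\gamma_{o_s})}\le\mathcal E_s(z)+\tfrac34\,\mathcal E(y_s).$$
Each term of (1) involves at most two of the sets $U_s$. Thus $\sum_s\mathcal E(y_s)\le8\mathcal E(z)$. By (P2), $y=\sum_sy_s$ also satisfies $\mathcal E(y)\le8\mathcal E(z)$.

The function $z-y$ vanishes on all of $O$. By (P1), Cauchy–Schwarz, and (7),
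$$\begin{aligned}\langle w,z\rangle&=\langle w,z-y\rangle+\sum_s\langle w,y_s\rangle\\&\le\sqrt{F(O)\,\mathcal E(z-y)}+\sum_s\sqrt{\varphi_s(s^*)\,\mathcal E(y_s)}\\&\le(1+2\sqrt8)\sqrt{F(O)\,\mathcal E(z)} .\end{aligned}$$
Finally, $\langle w,z\rangle=\mathcal E(z)=F(S^*\cup O_0)$ and $(1+2\sqrt8)^2<45$. ∎

### Proof of Lemma 5.7

Line 4 terminates because $F(\mathcal K)\le\Phi$. Each return to line 2 decreases $|S|$. All values are solutions of rational linear systems, and nearness is the rational test $\cos^2\theta\ge3/4$. So the running time is polynomial.

The invariant $F(S)\le46\Phi$ holds throughout, which settles a return at line 2. Suppose that the algorithm returns $S_0$ at line 5. Let $|O|=k$ and $F(O)\le\Phi$. Put
$$X=1+F(S_0)/\Phi,\qquad K=34\ln(45X),\qquad m_j=m(S_j,O).$$
By Lemma 5.5, $m_j\ge j$ for $1\le j\le j_0$.

Fix such a $j$. By Lemma 5.6, line 4 starts with $F(Z_j)\le45F(S_j)\le45X\Phi$. The same lemma gives a set $O_0$ of at most $32m_j$ candidates with $F(Z_j\cup O_0)\le45\Phi$ throughout line 4.

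By supermodularity, each greedy addition multiplies $F(Z_j)-45\Phi$ by at most $1-1/(32m_j)$. So at most $1+32m_j\ln(45X)$ additions are made. Since $Z_j$ is not smaller than $S$,
$$j_0\le j+1+32m_j\ln(45X)\le Km_j .$$

Thus $m_j\ge\max\{j,\ j_0/K\}$ for every $j$, and
$$\sum_{j=1}^{j_0}\frac1{m_j}\le\int_0^{j_0}\min\Big\{\frac1s,\ \frac K{j_0}\Big\}\,ds=1+\ln K .$$
By Lemma 5.5, $F(S_{j-1})+\Phi\le(1+2/m_j)(F(S_j)+\Phi)$. Multiplying these inequalities gives
$$X\le47e^2K^2=47e^2\big(34\ln(45X)\big)^2 .$$
This inequality fails for all $X\ge10^9$. Hence $F(S_0)\le10^9\,\Phi$. ∎
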